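# Beyond BatchRank: How Far Linear Relaxations of Batch Selection Can Go Below Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BatchRank algorithm selects $k$ of $N$ unlabeled samples by means of a linear program, and approximates its loss function within a factor of 2 for every non-negative symmetric score matrix. We ask how much better a linear relaxation can do on this class of matrices when its constraints, like those of BatchRank, do not depend on the matrix. Suppose that $k$ and $N-k$ are both at least a fixed power of $N$. We prove that the best ratio of a polynomial-size relaxation is $2-\Theta(\log\log N/\log N)$, and that a fixed ratio $2-\varepsilon$ requires $\exp(N^{\Omega_\varepsilon(1)})$ inequalities. No complexity assumption is used. The relaxation attaining the first bound is built from a sorting network. For $k=N/2-1$ and large $N$ divisible by 4, its ratio is better than that of Sherali–Adams at level $N/\log N$ and that of sum-of-squares at degree $(N/\log N)^{1/3}$.

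**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Active Learning, Extended Formulations, Min $k$-Vertex Cover

## 1. INTRODUCTION

A batch mode active learner chooses several samples to be labeled at once. Chakraborty *et al.* [7] encode the uncertainty and diversity of the samples in a non-negative symmetric matrix $D$. They then minimize $\|D\|_1-m^TDm$ over binary vectors $m$ with $k$ ones. Their algorithm, BatchRank, solves a linear relaxation by ranking column sums, and their main theorem bounds its loss by twice the optimum.

This relaxation is very simple, so one might expect further variables and inequalities to improve the factor substantially. We determine how much they can help. Our results concern arbitrary non-negative symmetric matrices, as does the theorem of [7], and relaxations whose constraints depend only on $N$ and $k$. Let $\kappa=\min(k,N-k)$ be large.

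- Every relaxation with at most $\kappa^c$ inequalities, $c\ge1$, has ratio at least $2-O(c\log\log\kappa/\log\kappa)$ (Theorem 1). A fixed ratio $2-\varepsilon$ requires $\exp(\kappa^{\delta})$ inequalities, with $\delta=\Omega(\varepsilon^2/\log^3(1/\varepsilon))$ (Theorem 4).
- For every $k$, some relaxation with $N^{O(1)}$ inequalities has ratio at most $2-\Omega(\log\log N/\log N)$ (Theorem 2).
- When 4 divides $N$ and $k=N/2-1$, level $t$ of Sherali–Adams has ratio at least $2-O(t/N)$, and degree $2t$ of sum-of-squares has ratio at least $2-O(t^3/N)$ (Theorem 3).

The first two results match when $\kappa\ge N^{\Omega(1)}$. The third shows that the standard hierarchies miss the optimal ratio even at very large sizes. All three concern the quality of relaxations rather than the running time of algorithms. The hard matrices are not distance matrices.

## 2. RELATED WORK

We first review the selection problem, and then the work on general relaxations from which our tools come.

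**Batch Selection:** The loss of [7] is the weight of the pairs that touch an unselected sample. Minimizing it is the Min $k$-Vertex Cover problem, with $N-k$ vertices to be chosen. Gandhi and Kortsarz [11] showed that no polynomial-time algorithm achieves $2-\varepsilon$, assuming the Small Set Expansion Hypothesis. We know of no earlier unconditional bound that reaches the factor 2 for all small linear programs.

**Lower Bounds for Relaxations:** Charikar, Makarychev and Makarychev [9] constructed Sherali–Adams gaps for cut problems and unique games on locally tree-like graphs. Chan *et al.* [8] and Kothari, Meka and Raghavendra [18] transferred such gaps for constraint satisfaction to all linear programs. Reductions then gave bounds for vertex cover [3] and for separators with non-uniform demands [4].

These transfer theorems place a small instance among many unused variables. That construction fails here, because unused samples can be left out of the batch at no cost. Brown-Cohen and Raghavendra [6] avoid unused variables for random constraints of higher arity. The recent bounds of Kothari and Lin [17] and of Pelleriti and Pokutta [24] also cover semidefinite programs, but their hard instances need a degree of independence that sparse two-variable constraints lack.

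We instead permute one instance that uses all its variables, and exploit the finite range of its local distributions. The decomposition in this argument is the blockwise-density technique of [13], also used in [6, 18].

**Sorting Networks and Hierarchies:** Goemans [12] used sorting networks to build extended formulations. Bazzi *et al.* [2] traced wires in monotone circuits to simulate knapsack cover inequalities, and Lemma 4 adapts that idea. Theorem 3 draws on Grigoriev's knapsack functional [14] and on the symmetric solutions of Kurpisz, Leppänen and Mastrolilli [19].

## 3. PROPOSED FRAMEWORK

### 3.1 Problem Set-up

We describe a batch by its complement $T$, which has $r=N-k$ elements, $0<r<N$. Put $w_i=\sum_jD_{ij}$, $D(T,T)=\sum_{i,j\in T}D_{ij}$ and $\mathrm{cut}(T)=\sum_{i\in T,j\notin T}D_{ij}$. The loss of [7] is

$$f_D(T)=2w(T)-D(T,T)=w(T)+\mathrm{cut}(T).\tag{1}$$

It is monotone in $T$. Let $\mathrm{OPT}(D)$ be its minimum over $|T|=r$. The BatchRank relaxation has value $W$, the sum of the $r$ smallest $w_i$, and (1) gives $W\le\mathrm{OPT}\le2W$.

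**Linear Relaxations:** We use the model of [8]. A relaxation of *size* $R$ consists of:

- a polyhedron given by $R$ inequalities and any number of equations;
- a point $\xi_T$ of the polyhedron for each $T$;
- an affine function $\ell_D$ for each $D$, with $\ell_D(\xi_T)=f_D(T)$.

Let $\mathrm{LP}(D)$ be the infimum of $\ell_D$ over the polyhedron. The *ratio* is the least $\alpha\ge1$ with $\mathrm{OPT}(D)\le\alpha\,\mathrm{LP}(D)$ for all $D$, or $\infty$ if there is none. If $\mathrm{LP}(D)\ge v$, then Farkas' lemma gives Yannakakis' factorization [25]

$$f_D(T)-v=\sum_{i=0}^Ra_i(D)\,g_i(T),\qquad a_i,g_i\ge0.\tag{2}$$

Here $g_0=1$, and the other $g_i$ are the slacks of the inequalities. We write $(x)_j=x(x-1)\cdots(x-j+1)$.

**Covers:** Let $G$ be a $d$-regular graph on $[n]$ of girth greater than $4L$, where $L\ge1$ is an integer. A *$q$-cover* $H$ has vertex set $[n]\times\mathbb Z_q$. For each edge $uv$ of $G$, it contains a perfect matching between the *fibers* $\{u\}\times\mathbb Z_q$ and $\{v\}\times\mathbb Z_q$, and it has no other edges.

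Paths in $H$ project to non-backtracking walks in $G$. Hence $H$ has girth greater than $4L$, and distinct points of one fiber are more than $4L$ apart. A labeling $z\in\mathbb Z_q^n$ *violates* $uv$ if $(u,z_u)$ and $(v,z_v)$ are not adjacent.

**Local Models:** For $t\ge2$, a *$(t,L)$-model* is a family of distributions $\mu_S$ on $\mathbb Z_q^S$, indexed by the sets $S\subseteq[n]$ with $|S|\le t$, such that:

(i) the distributions agree under taking marginals;

(ii) if $v\in S$ is at distance greater than $L$ from the rest of $S$, then $z_v$ is uniform and independent of the other labels.

Its *error* is the largest probability with which an edge is violated.

### 3.2 A Local Model with Small Error

**LEMMA 1.** *Every cover as above has a $(t,L)$-model of error at most $2t/L$.*

PROOF. Write $\nabla\psi(j)=\psi(j)-\psi(j+1)$. We first claim that if $\nabla^j\psi\ge0$ for $0\le j\le m$, then for all finite sets $E,P_1,\dots,P_m$,

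$$\sum_{C\subseteq[m]}(-1)^{|C|}\psi(|E\cup P_C|)\ge0,\qquad\text{where }P_C=\bigcup_{c\in C}P_c.\tag{3}$$

The case $m=0$ is clear. Otherwise, list $P_m\setminus E$ as $e_1,e_2,\dots$ and put $E_i=E\cup\{e_1,\dots,e_i\}$. Pairing $C$ with $C\cup\{m\}$ and telescoping turns the sum into

$$\sum_i\ \sum_{C\subseteq\{c<m\,:\,e_i\notin P_c\}}(-1)^{|C|}\,\nabla\psi(|E_{i-1}\cup P_C|).$$

Each inner sum is non-negative by induction, which proves (3).

Let $\phi(x)=\max(0,1-x/L)^t$. Its first $t$ derivatives alternate in sign, so $\nabla^j\phi\ge0$ for $j\le t$. For a non-empty set $B\subseteq V(H)$, put $y(B)=\phi(j)$, where $j$ is the least number of edges in a connected subgraph containing $B$. Put $y(B)=0$ if there is no such subgraph. For $|S|\le t$ and non-empty $B\subseteq\tilde S=S\times\mathbb Z_q$, define

$$\nu_S(B)=\sum_{C\subseteq\tilde S\setminus B}(-1)^{|C|}\,y(B\cup C).$$

By Möbius inversion, $\nu_S$ is the unique function satisfying $\sum_{B'\supseteq B}\nu_S(B')=y(B)$ for all non-empty $B$.

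If $y(B)=0$, then $\nu_S(B)=0$. Otherwise fix $b\in B$. The ball of radius $L$ around $b$ is a tree containing at most one point of each fiber. Only sets $C$ inside this ball contribute. For these, $y(B\cup C)=\phi(|P_B\cup P_C|)$, where $P_c$ is the edge set of the path from $b$ to $c$. Thus $\nu_S(B)\ge0$ by (3).

We now use the rounding of Kleinberg and Tardos [16]. Give each $B$ an independent exponential clock of rate $\nu_S(B)$. The first set to ring among those meeting the fiber of $v$ meets it in exactly one point, which defines $z_v$.

For $S'\subseteq S$, uniqueness shows that the sets with a given non-empty trace $B'$ on $\tilde S'$ have total rate $\nu_{S'}(B')$. This gives (i). If $v$ is far from the rest of $S$, the only sets of positive rate meeting its fiber are singletons of rate 1. This gives (ii).

When $S$ is an edge, the $q$ matched pairs have rate $\phi(1)$, the $2q$ singletons have rate $1-\phi(1)$, and all other sets have rate zero. A violation requires a singleton to ring first, which has probability at most $2(1-\phi(1))\le2t/L$. □

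### 3.3 From Local Models to All Linear Programs

For $\alpha\in\mathbb Z_q^n$, let $\chi_\alpha(z)=e^{2\pi i\alpha\cdot z/q}$, and let $|\alpha|$ be the size of the support of $\alpha$. Given a model, let $\lambda(\alpha)$ be the mean of $\chi_\alpha$ under $\mu_{\mathrm{supp}\,\alpha}$ when $|\alpha|\le t$, and zero otherwise. Define

$$\Lambda(h)=\sum_\alpha\lambda(\alpha)\hat h(\alpha).$$

On functions of at most $t$ labels, $\Lambda$ is the expectation under the model.

**LEMMA 2.** *Let $n$ exceed an absolute constant, and let $q,t,d^L\le n^{1/50}$. Suppose that $F\le1$ and*

$$F(x\circ\pi+s)=\sum_{i=0}^Ra_i(\pi,s)\,g_i(x)$$

*for all $\pi\in S_n$ and $s,x\in\mathbb Z_q^n$, where $a_i,g_i\ge0$. Then $\Lambda(F)\ge-3(R+1)n^{-t/200}$ for every $(t,L)$-model.*

PROOF. Discard zero terms and rescale so that $\max g_i=1$. Then $a_i\le1$. Define $g^\pi$ by $g^\pi(x\circ\pi)=g(x)$, and write $(a*g)(z)=\mathbb E_y\,a(z-y)g(y)$. Substituting $s=z-x\circ\pi$ and averaging gives

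$$F=\sum_i\mathbb E_\pi\big[a_i(\pi,\cdot)*g_i^\pi\big].$$

Put $\tau=n^{-t/100}$. Each $a_i$ is an average of indicator functions. So it suffices to prove, for every $A\subseteq S_n\times\mathbb Z_q^n$ and every $g$ with values in $[0,1]$, that

$$\Phi(A):=\mathbb E_\pi\,\Lambda\big(1_A(\pi,\cdot)*g^\pi\big)\ge-3\sqrt\tau.\tag{4}$$

The quantity $\Phi$ is additive over disjoint sets. Write $\mathrm{dens}$ for the uniform measure on $S_n\times\mathbb Z_q^n$. Since $|\lambda|\le1$, Parseval's identity and Cauchy–Schwarz give $|\Phi(A)|\le\sqrt{\mathrm{dens}\,A}$.

*Step 1: decomposition.* Let $b=n^{0.9}$. While the remaining part of $A$ has density at least $\tau$, choose a maximal $J\subseteq[n]$ such that some value of $(\pi_J,s_J)$ occurs on at least a $b^{-|J|}$ fraction of that part. Remove the piece $P$ on which this value occurs. The final remainder contributes at least $-\sqrt\tau$, so (4) follows if every piece satisfies

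$$\Phi(P)\ge-2\tau\,\mathrm{dens}\,P.\tag{5}$$

Fix a piece. Let $Q$ be the set of all pairs with its value of $(\pi_J,s_J)$. Since $(n)_j\ge(n/e)^j$,

$$\tau b^{-|J|}\le\mathrm{dens}\,P\le\mathrm{dens}\,Q\le(e/n)^{|J|}.$$

Hence $|J|\le t/2$ and $\gamma:=\mathrm{dens}\,P/\mathrm{dens}\,Q\ge\tau$.

From now on, $\mathbb E_\pi$ ranges over the permutations with the fixed $\pi_J$. Let $u_\pi$ be the indicator of $P$, viewed as a function of the shifts outside $J$. Let $\gamma_\pi$ be its mean, so that $\mathbb E_\pi\gamma_\pi=\gamma$.

Let $I$ be disjoint from $J$. By maximality, each value of $\pi_I$ has probability at most $(q/b)^{|I|}$ in $P$. The same bound holds in $Q$, where the probability is $1/(n-|J|)_{|I|}$. It therefore holds for the distribution $\omega$ with density $(\gamma_\pi+\tau)/(\gamma+\tau)$, which is a mixture of the two.

*Step 2: clustered sets are rare.* Call $I\subseteq[n]\setminus J$ *clustered* if each of its vertices is within distance $L$ of another vertex of $I\cup J$. Let $|I|=j\le t$, and join the vertices of $I\cup J$ that are within distance $L$. We can list $I$ so that each vertex is joined to $J$ or to an earlier vertex, except for the first vertex of each component that misses $J$. There are at most $j/2$ exceptions.

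A vertex has at most $d^L$ others within distance $L$. So there are at most $2^jn^{j/2}(2td^L)^j$ clustered sets of size $j$. For each $j$-set $U$ disjoint from $\pi(J)$, we multiply this count by $j!(q/b)^j$ and obtain

$$\Pr_{\pi\sim\omega}\big[\pi^{-1}(U)\text{ is clustered}\big]\le\big(4t^2qd^Ln^{-0.4}\big)^j.\tag{6}$$

*Step 3: Fourier expansion.* For $c\in\mathbb Z_q^J$, let $g_c^\pi$ be the restriction of $g^\pi$ to $y_J=c-s_J$. As $\pi$ varies, this function changes only by a permutation of its variables. Call its mean $\beta_c$. Then

$$\Phi(P)=\mathrm{dens}\,Q\cdot\sum_c\mathbb E_\pi\sum_\alpha\lambda_c(\alpha)\,\widehat{u_\pi}(\alpha)\,\widehat{g_c^\pi}(\alpha),\tag{7}$$

where $\alpha$ is supported outside $J$ and $\lambda_c(\alpha)=\Lambda(1[z_J=c]\chi_\alpha)$.

Expanding the indicator shows that $\lambda_c(\alpha)$ is an average of unimodular multiples of $\lambda(\alpha+\alpha')$, with $\alpha'$ supported in $J$. Thus $|\lambda_c(\alpha)|\le1$. By (ii), it vanishes unless $|\alpha|\le t$ and the support of $\alpha$ is clustered. If $|\alpha|\le t/2$, it is an expectation under the model, so $|\lambda_c(\alpha)|\le\lambda_c(0)=\mu_J(c)$.

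*Step 4: the constant term absorbs the low levels.* For $p\ge2$, a real function $h$ of degree at most $j$ on $\mathbb Z_q^m$ satisfies $\|h\|_p\le(pq)^{j/2}\|h\|_2$ [23, Theorem 10.21]. Take $p=t\ln n$, so that $e^{-p}\le\tau$. Let $h$ have values in $[0,1]$ and mean $\beta$, and let $h^{=j}$ be its level-$j$ part. Hölder's inequality applied to $\|h^{=j}\|_2^2=\langle h,h^{=j}\rangle$ gives

$$\|h^{=j}\|_2\le(pq)^{j/2}\beta^{1-1/p}\le e(pq)^{j/2}(\beta+\tau).\tag{8}$$

Let $\sum'$ range over the $\alpha$ with clustered support of size $j$. We apply Cauchy–Schwarz, (8) for $u_\pi$ and Jensen's inequality, and then (6) and (8) for $g_c^\pi$:

$$\begin{aligned}\mathbb E_\pi{\sum}'\big|\widehat{u_\pi}(\alpha)\widehat{g_c^\pi}(\alpha)\big|&\le e(pq)^{j/2}(\gamma+\tau)\Big(\mathbb E_{\pi\sim\omega}{\sum}'|\widehat{g_c^\pi}(\alpha)|^2\Big)^{1/2}\\&\le2e^2\gamma(\beta_c+\tau)\,\theta^j.\end{aligned}$$

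Here $\theta=pq(4t^2qd^Ln^{-0.4})^{1/2}\le2n^{-0.12}\ln n\le n^{-0.1}$.

For a fixed $c$ in (7), the term $\alpha=0$ equals $\mu_J(c)\gamma\beta_c$. The levels $1\le j\le t/2$ have total modulus at most $\mu_J(c)\gamma(\beta_c+\tau)$. The higher levels have total modulus at most $8e^2\gamma\theta^{t/2}$. Summing over the at most $q^{t/2}$ values of $c$ gives

$$\Phi(P)\ge-\big(\tau+8e^2(q\theta)^{t/2}\big)\,\mathrm{dens}\,P.$$

Since $q\theta\le n^{-0.08}$, this proves (5). □

### 3.4 Lower Bound on the Solution Quality

We use three published facts.

- For $x\ge7$, the interval $(x,2x]$ contains a prime congruent to 1 modulo 4 [5].
- For two such primes with $p_2>p_1^8$, there is a connected $(p_1+1)$-regular graph on $p_2(p_2^2-1)$ vertices, or half as many, with girth at least $2\log_{p_1}p_2$ and second largest eigenvalue at most $2\sqrt{p_1}$ [21].
- For every $q$, a connected loopless $d$-regular graph has a $q$-cover whose new eigenvalues are all at most $2\sqrt{d-1}$ [15].

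Let $\kappa$ be large and $2\le q\le\ln\kappa$. Choose $p_1\in(4q^2,8q^2]$ and $p_2\in(\kappa^{1/4},2\kappa^{1/4}]$. We obtain a graph $G$ of degree $d=p_1+1$ on $n$ vertices, with $\sqrt\kappa\le n\le\kappa/q$. Its cover $H$ has second largest eigenvalue at most $d/q$. Put

$$L=\lfloor\ln\kappa/(200\ln d)\rfloor.$$

Then $L\ge1$, the girth of $G$ exceeds $4L$, and $d^L\le n^{1/50}$.

**LEMMA 3.** *Suppose that $H$ has a $(t,L)$-model of error at most $\eta$, with $t\le\kappa^{1/100}$. Then every relaxation whose size satisfies $R+1<\eta\kappa^{t/400}/3$ has ratio greater than $2-2/q-4\eta$.*

PROOF. Index $qn$ of the samples by $[n]\times\mathbb Z_q$. On these, let $D_{\pi,s}$ be the adjacency matrix of $H$, with the vertex $(v,a)$ placed at the sample $(\pi(v),a-s_v)$. Add $r-n$ samples with zero rows, and $k-(q-1)n$ samples whose only non-zero entry is $2dn$ on the diagonal.

By the eigenvalue bound, a set $T$ of $n$ vertices of $H$ has $D(T,T)\le dn/q+(d/q)n$. Every set of $r$ samples contains either $n$ vertices of $H$ or a sample of the last kind. By (1) and monotonicity,

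$$\mathrm{OPT}(D_{\pi,s})\ge(2-2/q)\,dn.$$

For $x\in\mathbb Z_q^n$, let $T_x$ consist of the zero samples and the samples $(u,x_u)$. Let $\mathrm{viol}(z)$ be the fraction of the edges of $G$ violated by $z$. Each violated edge contributes 2 to the cut, so

$$f_{D_{\pi,s}}(T_x)=dn\big(1+\mathrm{viol}(x\circ\pi+s)\big).$$

Suppose that $\mathrm{LP}(D_{\pi,s})\ge(1+2\eta)dn$ for all $\pi,s$. By (2), the function $F=\mathrm{viol}-2\eta$ satisfies the hypothesis of Lemma 2. But $\Lambda(F)\le-\eta$, which contradicts the bound on $R$. The ratio therefore exceeds $(2-2/q)/(1+2\eta)\ge2-2/q-4\eta$. □

**THEOREM 1.** *There are absolute constants $C$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $c\ge1$, every relaxation of size at most $\kappa^c$ has ratio at least $2-Cc\ln\ln\kappa/\ln\kappa$.*

PROOF. The claim is trivial for $c>\ln\kappa$. Otherwise take $q=\lfloor\ln\kappa\rfloor$, $t=\lceil800c\rceil$ and $\eta=2t/L$. Then $L=\Theta(\ln\kappa/\ln\ln\kappa)$, and $\eta\kappa^{t/400}/3\ge\kappa^{2c}/(3\ln\kappa)>\kappa^c+1$. Apply Lemmas 1 and 3. □

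### 3.5 A Relaxation that Attains the Bound

A relaxation can be misled by a set $Z$ of very light samples, which absorb fluctuations in the size of the rest of $T$. We show that all of $Z$ can be forced into the solution, using one small family of events for every choice of $Z$. An *event* is a collection of $r$-subsets of $[N]$.

**LEMMA 4.** *There is a family of $N^{O(1)}$ basic events with the following property. For every $Z$ with $|Z|<r$, there is a map $T\mapsto T^*$ with $Z\subseteq T^*\subseteq Z\cup T$ and $|T^*|=r$, such that each of the events $i\in T$, $i\notin T$, $i\in T^*$ and $i\notin T^*$ is a disjoint union of basic events.*

PROOF. Take a sorting network of depth $h=O(\log N)$ [1] and feed it the indicator of $T$. Choose a route from an input to an output, and prescribe both input bits of every comparator on that route. Each such choice defines a basic event, and there are at most $N8^h$ choices. We also declare $i\in T$ and $i\notin T$ basic.

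Now feed the indicator of $Z$ to the network as well. Call a wire *live* if it carries 1 for $T$ and 0 for $Z$. A comparator with a live output has a live input, and a comparator with two live outputs has two live inputs. So a rule depending only on its four input bits can pair its inputs with its outputs in such a way that live outputs are paired with live inputs.

These pairings form $N$ wire-disjoint routes. The network has $r-|Z|$ live outputs, in positions that do not depend on $T$. Their routes start at distinct elements of $T\setminus Z$. Add these elements to $Z$ to obtain $T^*$.

For fixed $Z$, follow the route from input $i$, reading the two bits of $T$ at each comparator. This is a decision tree whose leaves are basic events. Each leaf determines the end of the route, and hence whether $i\in T^*$. □

**The Relaxation:** Let $\mathcal B$ be the family of intersections of at most 64 basic events. The feasible points are the linear functionals $\tilde{\mathbb E}$ on the span of their indicators that satisfy

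$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}1_B\ge0\quad\text{for all }B\in\mathcal B.\tag{9}$$

The point $\xi_T$ is evaluation at $T$, and the objective is $\tilde{\mathbb E}f_D$. The size is $N^{O(1)}$. By Lemma 4, $\tilde{\mathbb E}$ induces a probability distribution on any 64 of the bits $1[i\in T]$ and $1[i\in T^*]$.

We use the following consequence of Mendel and Naor [22, Lemma 3.1]. A pseudometric space with at most $N$ points has a random partition into clusters of diameter at most $1/2$, such that two points within distance $\sigma\le1/16$ share a cluster with probability at least $N^{-32\sigma}$.

**THEOREM 2.** *For all sufficiently large $N$ and every $k$, the relaxation (9) has ratio at most $2-\varepsilon$, where $\varepsilon=\ln\ln N/(800\ln N)$.*

PROOF. Order the samples so that $w_1\le\dots\le w_N$. Put $T_0=[r]$ and $\theta=w_r$. Every $r$-set satisfies

$$w(T)-W=\sum_{i\in T\triangle T_0}|w_i-\theta|.\tag{10}$$

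Let $\tilde{\mathbb E}$ be feasible. Then $X=\tilde{\mathbb E}w(T)-W$ and $\tilde{\mathbb E}\,\mathrm{cut}(T)$ are non-negative, so $\tilde{\mathbb E}f_D\ge W$. If $\tilde{\mathbb E}f_D\ge(1+\varepsilon)W$, the bound $\mathrm{OPT}\le2W$ suffices. Otherwise $\theta>0$ and $X+\tilde{\mathbb E}\,\mathrm{cut}(T)\le\varepsilon W$. We show that in this case $\mathrm{OPT}\le(2-\varepsilon)W$.

*Forcing the light samples.* Apply Lemma 4 to $Z=\{i:w_i<\theta/2\}$, and put $r'=r-|Z|$. The sets $T^*\setminus T=Z\setminus T$ and $T\setminus T^*$ have equal size. The first has weights below $\theta/2$, and the second has weights at least $\theta/2$. Together with (10), this gives

$$W\le\tilde{\mathbb E}w(T^*)\le W+X,\qquad\tilde{\mathbb E}w(Z\setminus T)\le X.$$

Since $w(T\setminus T^*)=w(T)-w(T^*)+w(Z\setminus T)$, it follows that $\tilde{\mathbb E}w(T\triangle T^*)\le3X$. The inequality $\mathrm{cut}(T^*)\le\mathrm{cut}(T)+w(T\triangle T^*)$ is a non-negative combination of inequalities on four bits. Hence

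$$\tilde{\mathbb E}\,\mathrm{cut}(T^*)\le3\varepsilon W.\tag{11}$$

Write $x_i=\tilde{\mathbb E}1[i\in T^*]$, $y_{ij}=\tilde{\mathbb E}1[i,j\in T^*]$ and $b=\sum_{i\in T_0}(1-x_i)\le r'$.

*Two easy cases.* If $r'\le64$, then $\tilde{\mathbb E}$ induces a probability distribution on $T^*$, because $T^*$ is determined by its $r'$ elements outside $Z$. Thus $\mathrm{OPT}\le(1+4\varepsilon)W$.

If $b\theta\le W/4$, then (10) gives $\tilde{\mathbb E}w(T^*\triangle T_0)\le2b\theta+\varepsilon W$. By (11), $f_D(T_0)\le(3/2+4\varepsilon)W$.

Since $W\ge r'\theta/2$, we may now assume that $r'>64$ and $b>r'/8$.

*Rounding.* On the samples with $x_i>0$, consider the Jaccard distance

$$\rho(i,j)=\frac{x_i+x_j-2y_{ij}}{x_i+x_j-y_{ij}}.$$

It satisfies the triangle inequality, because any three of the bits have a joint distribution. Take the random partition described above. Two points of one cluster satisfy $y_{ij}\ge\max(x_i,x_j)/2$. So the values $x_i$ within a cluster differ by a factor of at most 2. Moreover, $\sum_{i\notin Z}y_{ij}=r'x_j$, so a cluster has at most $2r'$ points outside $Z$.

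Activate each cluster independently, with probability equal to its smallest $x_i$. Mark each point of an active cluster independently with probability $1/100$. Let $A$ be the set of marked points outside $Z$ if there are at most $r'/8$ of them, and let $A=\emptyset$ otherwise.

Let $Q$ consist of the last $\lfloor b\rfloor$ elements of $T_0$. It is disjoint from $Z$, and $|A|\le|Q|$. Form $\hat T$ from $T_0\cup A$ by deleting $|A\setminus T_0|$ elements of $Q\setminus A$. Then $|\hat T|=r$ and $\hat T\supseteq Z\cup A$.

We have $\Pr[i\in A]\le x_i$. The choice of $Q$ gives $\sum_{i\in Q}(\theta-w_i)\le\sum_{i\in T_0}(1-x_i)(\theta-w_i)$. By (10),

$$\mathbb E\,w(\hat T)\le\tilde{\mathbb E}w(T^*)\le(1+\varepsilon)W.$$

It remains to bound $D(\hat T,\hat T)$ from below. Give the ordered pair $(i,j)$ mass $D_{ij}x_i$, and read $\rho(i,j)$ as 1 when $x_j=0$. The total mass is $\tilde{\mathbb E}w(T^*)\ge W$. By (11), $\sum D_{ij}x_i\rho(i,j)\le6\varepsilon W$. Hence the pairs with $\rho(i,j)\le12\varepsilon$ have mass at least $W/2$.

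Such a pair lies in one cluster, with both its points marked, with probability at least $N^{-384\varepsilon}x_i/20000$. Conditioned on this and on the partition, the expected number of marked points outside $Z$ is at most $2+2r'/100+r'/100\le r'/16$. By Markov's inequality, both points then lie in $Z\cup A$ with probability at least $1/2$. So (1) gives

$$\mathbb E f_D(\hat T)\le\Big(2+2\varepsilon-\frac{N^{-384\varepsilon}}{80000}\Big)W.$$

Since $N^{-384\varepsilon}=(\ln N)^{-0.48}$, this is at most $(2-\varepsilon)W$ for large $N$. □

## 4. COMPETING RELAXATIONS

We now compare (9) with the standard hierarchies. Both optimize over linear functionals with $\tilde{\mathbb E}1=1$, defined on polynomials regarded as functions on the $r$-sets. Sherali–Adams at level $t\ge2$ uses degree $t$ and requires non-negativity on conjunctions of at most $t$ literals. Sum-of-squares at degree $2t$ requires $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le t$.

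We need Blekherman's theorem, proved in [20]. If $p$ has degree at most $t\le n/2$ on $\{0,1\}^n$, then the mean of $p^2$ over the vectors of weight $K$ is a sum of terms

$$(K)_a(n-K)_a\,g(K)^2,\qquad0\le a\le t,\quad\deg g\le t-a.\tag{12}$$

**THEOREM 3.** *Let $N=4n$ and $k=2n-1$. For an absolute constant $C$, level $t$ of Sherali–Adams has ratio at least $2-Ct/N$, and degree $2t$ of sum-of-squares has ratio at least $2-Ct^3/N$.*

PROOF. Let $D$ be the adjacency matrix of $n$ disjoint edges and $2n$ isolated vertices. Since $r=2n+1$, we have $\mathrm{OPT}=2$.

For $1\le K\le n$, let $\mathbb E_K$ be the average over the sets consisting of $K$ whole edges and all but $2K-1$ of the isolated vertices. For a polynomial of degree $j<n$, this average is a polynomial in $K$ of degree at most $j$. Interpolation therefore defines a functional $\mathbb E_{1/2}$.

We take $\tilde{\mathbb E}$ proportional to $\mathbb E_{1/2}+\sum_K\gamma_K\mathbb E_K$, with weights $\gamma_K\ge0$ that are zero unless specified below. Since $\mathbb E_Kf_D=2K$,

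$$\tilde{\mathbb E}f_D\le1+2\sum_KK\gamma_K.\tag{13}$$

*Sherali–Adams.* Let $h=\lfloor n/(4t)\rfloor$. We may assume that $h\ge6$, since otherwise the claim is trivial. A conjunction that splits an edge has mean zero for all $K$. Otherwise, suppose that it puts $a$ edges in, $a'$ edges out, $b$ isolated vertices out and $b'$ isolated vertices in. Its mean is

$$\frac{(K)_a(n-K)_{a'}}{(n)_{a+a'}}\cdot\frac{(2K-1)_b(2n-2K+1)_{b'}}{(2n)_{b+b'}}.$$

At $K=1/2$, this can be negative only when $b=0$ and $a\ge2$. Its modulus is then at most $(a-1)!\,M$, where $M=(n)_{a'}/(n)_{a+a'}$. At $K=ah\le n/4$, the same mean is at least

$$a!\,h^a(1-2K/n)^tM\ge a!\,(h/e)^aM.$$

So the weights $\gamma_{ah}=(e/h)^a/a$, for $2\le a\le t$, make $\tilde{\mathbb E}$ feasible. The right side of (13) is at most $1+4e^2/h=1+O(t/N)$.

*Sum-of-squares.* Let $h=\lfloor n/(4(t+1)^2)\rfloor$. We may assume that $h\ge6t$. On our sets, write a polynomial of degree at most $t$ as $p(u,v)$, where $u$ indicates the chosen edges and $v$ indicates the omitted isolated vertices.

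The mean and variance of $p$ over $|v|=Y$ are polynomials in $(u,Y)$, of degrees at most $t$ and $2t$. Substituting $Y=2|u|-1$ in the mean gives a polynomial $\bar p(u)$ of degree at most $t$. Let $s(K)$ be the mean of $\bar p^2$ over $|u|=K$, and let $V(K,Y)$ be the mean of the variance. Then

$$\mathbb E_Kp^2=s(K)+V(K,2K-1)$$

as polynomials in $K$. The last term is non-negative for $K=1,\dots,n$. It vanishes at $K=1/2$, because $V(K,0)$ is identically zero. So it suffices to make $s(1/2)+\sum_K\gamma_Ks(K)\ge0$ when $s$ is a single term of the form (12).

For $a\le1$, this is immediate. For $a\ge2$, we have $|s(1/2)|\le a!\,n^ag(1/2)^2$. Take the nodes $K_j=hj^2\le n/4$, for $1\le j\le m=t+1$. Their Lagrange coefficients at $1/2$ have modulus at most

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

Hence $g(1/2)^2\le4m\sum_jg(K_j)^2$. Since $K_j\ge6t$, the quantity $(K_j/2a)^a$ increases with $a$ for $a\le t$, and so

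$$(K_j)_a(n-K_j)_a\ge a!\,n^a(K_j/2a)^a\ge a!\,n^aK_j^2/16.$$

The weights $\gamma_{K_j}=64m/K_j^2$ therefore suffice. The right side of (13) is $1+O(t/h)=1+O(t^3/N)$. □

## 5. CONCLUSION AND FUTURE WORK

For general non-negative score matrices and $\min(k,N-k)\ge N^{\Omega(1)}$, the best polynomial-size linear relaxations with matrix-independent constraints improve the factor of BatchRank by $\Theta(\log\log N/\log N)$. Theorem 3 shows that the standard hierarchies can miss even this improvement.

Three questions remain open here: the optimal exponent in Theorem 4 below, the best ratio of general semidefinite relaxations, and the best ratio when the off-diagonal entries of $D$ must be kernel distances.

## APPENDIX

## A. A STRONGER BOUND ON THE PROGRAM SIZE

Lemma 1 is useful only for $t<L$. For a fixed error, a second model allows $t$ to be exponential in $L$. The use of a truncated exponential kernel with Gaussian rounding follows [9]. For the limits of such local constructions on expanders in the case of Max-Cut, see [10].

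### A.1 A Gaussian Local Model

**LEMMA 5.** *Let $H$ be a cover as in Section 3.1. If $0<\zeta\le1/4$ and $(qt)^3e^{-\zeta L}\le\zeta$, then $H$ has a $(t,L)$-model of error at most $32\sqrt\zeta\ln(2q)$.*

PROOF. For vertices of $H$ at distance $j$, put $K(x,y)=(1-\zeta)^j$ if $j\le L$, and $K(x,y)=0$ otherwise. Keep each edge independently with probability $1-\zeta$. Write $x\sim y$ if a kept path of length at most $L$ joins $x$ and $y$. Paths of length at most $2L$ between given vertices are unique, so $K(x,y)=\Pr[x\sim y]$.

Fix $|S|\le t$. The relation $\sim$ is transitive on $\tilde S=S\times\mathbb Z_q$ unless a kept path of length in $(L,2L]$ joins two points of $\tilde S$. That event has probability at most $(qt)^2e^{-\zeta L}$. The zero-one matrix of an equivalence relation is positive semidefinite, and every zero-one matrix on $\tilde S$ has norm at most $qt$. Hence $K+\zeta I\succeq0$ on $\tilde S$.

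Take a centered Gaussian vector on $\tilde S$ with covariance $(K+\zeta I)/(1+\zeta)$. Let $z_v$ be the position of the largest coordinate in the fiber of $v$. The covariance does not depend on $S$, which gives (i). It vanishes beyond distance $L$, and in particular between distinct points of a fiber, which gives (ii).

For an edge, align the two fibers by their matching. Their vectors are $X$ and $\rho X+\sigma X'$, where $X,X'$ are independent standard Gaussian vectors, $\rho=(1-\zeta)/(1+\zeta)\ge1/2$ and $\sigma\le2\sqrt\zeta$. A violation requires the two largest coordinates of $X$ to differ by at most $8\sqrt\zeta\,\|X'\|_\infty$.

Condition on the position of the largest coordinate of $X$ and on all its other coordinates, and let $y$ be the maximum of the latter. The largest coordinate is then a standard normal variable conditioned to exceed $y$, whose density is at most $1+|y|$. With $M=\sqrt{2\ln(2q)}\ge\mathbb E\|X\|_\infty$, the error is at most $8\sqrt\zeta\,M(1+M)\le32\sqrt\zeta\ln(2q)$. □

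### A.2 The Size Needed for a Fixed Improvement

**THEOREM 4.** *There is an absolute constant $C$ such that, for $0<\varepsilon<1/2$ and $\kappa\ge\kappa_0(\varepsilon)$, every relaxation of ratio at most $2-\varepsilon$ has size at least $\exp(\kappa^\delta)$, where $\delta=\varepsilon^2/(C\ln^3(1/\varepsilon))$.*

PROOF. Use the graphs of Section 3.4, with

$$q=\lceil4/\varepsilon\rceil,\qquad\eta=\varepsilon/8,\qquad\zeta=\Big(\frac{\eta}{32\ln(2q)}\Big)^2,\qquad t=\lceil e^{\zeta L/4}\rceil.$$

For large $\kappa$, the hypothesis of Lemma 5 holds and $t\le\kappa^{1/100}$. Since $2/q+4\eta\le\varepsilon$, Lemma 3 gives $R+1\ge\eta\kappa^{t/400}/3\ge e^t+1$. Finally, $t\ge\kappa^{\zeta/(1600\ln d)}$ and $d\le9q^2$, so $t\ge\kappa^\delta$ for a suitable $C$. □
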